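\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\scrM}{\mathscr{M}}
\newcommand{\scrN}{\mathscr{N}}
\newcommand{\scrU}{\mathscr{U}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Parametric Linear Auto-Regressive Learning\\ Without Stability, in Any State Dimension}
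\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite class of linear auto-regressive models can be learned from one trajectory with no stability assumption and no dependence on the state dimension. We prove the same for every bounded class of finite metric dimension $p$. The price is a worst-case sample complexity between $\exp(cp)$ and $\exp(Cp^2\log^2p)$. An extra factor $\log\log(1/\eta)$ in the metric entropy makes such learning impossible, and so does an arbitrary initial state. For arbitrary initial states we bound the error by an entropy term plus the mutual information per sample, in place of its square root, and show that this dependence is tight.
\end{abstract}

\section{Introduction}

With independent data, a hypothesis class of small metric entropy can be learned whatever the ambient dimension. A basic question about learning from dependent data is whether this remains true for a single trajectory of a process that need not mix, or even stay bounded. Linear auto-regressions are the simplest models in which to ask it.

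For finite classes the answer is yes. Building on the Bayesian analysis of \citet{jeon}, \citet{ziemann} gave an information-theoretic argument in which the squared error of maximum likelihood is controlled by a mutual information divided by the trajectory length $n$; see also \citet{ci24}. Ziemann notes that discretization carries this over to parametric classes if the system is sufficiently stable. Without stability that route is closed. Matrices of norm $R>1$ at distance $R^{-n}$ can generate distinguishable trajectories, so a class with $p$ parameters calls for a net with about $R^{pn}$ points. The resulting bound is of order $p\log R$, however large $n$ is. Maximum likelihood itself also fails: it is inconsistent at $1.1I_2$ among $2\times2$ matrices \citep{pm,sr}.

We show that parametric classes can nevertheless be learned. We observe $Z_{1:n}$, where
\begin{equation}\label{eq:model}
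Z_t=A_\star Z_{t-1}+W_t,\qquad W_1,W_2,\dots\ \text{independent } N(0,I_d).
\end{equation}
Unless stated otherwise, the system starts \emph{at rest}, as in \citet{ziemann}: $Z_t=0$ for $t\le0$. The matrix $A_\star$ lies in a known class $\scrA$ of $d\times d$ matrices with operator norm $\|A\|\le R$, where $R\ge1$. Let $N(\eta)$ be the least size of an $\eta$-net $\scrN\subset\scrA$ in operator norm. For $p\ge1$ we call $\scrA$ \emph{$p$-dimensional} if $N(\eta)\le(3R/\eta)^p$ for $0<\eta\le R$. This holds, for instance, if $\scrA$ is an $R$-Lipschitz image of a subset of the unit ball of $\mathbb R^p$. The letters $c,C$ denote positive constants, universal unless we say otherwise.

\begin{theorem}\label{thm:main}
Let $n\ge16$, and let $\kappa\ge1$ satisfy
\begin{equation}\label{eq:entropy}
\log N\big(R(2R)^{-k}\big)\le\kappa k,\qquad k=1,\dots,n.
\end{equation}
For a $p$-dimensional class one may take $\kappa=p\log(6R)$. For every $A_\star\in\scrA$, the estimator $\widehat A$ of \Cref{sec:main} satisfies, with probability at least $1-Ce^{-\sqrt n}$,
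\begin{equation}\label{eq:main}
\|\widehat A-A_\star\|\le CR^2\,\frac{(\kappa\log\log n)^{1/2}}{(\log n)^{1/4}}.
\end{equation}
\end{theorem}

The bound involves neither $d$ nor the spectrum of $A_\star$. It is informative only for exponentially long trajectories, and no estimator can avoid this.

\begin{theorem}\label{thm:lower}
For every $R>1$ there are $c_R,C_R>0$ with the following property. For each $n\ge2$ there is a class of matrices of norm at most $R$, with $d\le n^{C_R}$ and
\begin{equation}\label{eq:lowerentropy}
\log N(\eta)\le C_R\,\Lambda\log\big(1+\min\{n,\Lambda\}\big),\qquad\Lambda=\log(3R/\eta),\quad0<\eta\le R,
\end{equation}
such that every estimator has $\|\widehat A-A_\star\|\ge c_R$ with probability at least $1/4$ for some $A_\star$ in the class.
\end{theorem}

We make four remarks. 1) The class in \Cref{thm:lower} is $C_R\log(n+1)$-dimensional. Fix $R>1$ and an accuracy below $c_R$, and let $n_\star(p)$ be the least $n$ at which every $p$-dimensional class, in every state dimension, can be learned to that accuracy with probability $0.9$. The two theorems give, for large $p$ and with constants depending on $R$ and the accuracy,
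\begin{equation}\label{eq:complexity}
\exp(cp)\le n_\star(p)\le\exp(Cp^2\log^2p).
\end{equation}
So stability is unnecessary for consistency, but no bound polynomial in $p$ holds without it. 2) Finite dimension is essentially the limit of learnability. Under the condition $\log N(\eta)\le C_R\Lambda\log^a(1+\Lambda)$ we have $\kappa=O(\log^an)$. Uniformly consistent estimation is therefore possible if $a<1/2$, and it is impossible if $a=1$. 3) \Cref{thm:main} extends to sub-Gaussian noise with a bounded density; see the end of \Cref{sec:main}. 4) We do not close the gap in \eqref{eq:complexity}, and we do not claim that the decay in $n$ in \eqref{eq:main} is optimal. The estimator searches a net and is not computationally efficient.

Our last result shows what an argument based on mutual information can achieve. Here each $A\in\scrA$ may come with an arbitrary law for $Z_1$, independent of $W_{2:n}$. Let $\sfP_A$ be the law of $Z_{1:n}$ and put $\calI_n=\inf_\sfQ\sup_{A\in\scrA}d_{\mathrm{KL}}(\sfP_A\parallel\sfQ)$. This is the supremum over priors of the mutual information between $A$ and $Z_{1:n}$ \citep{haussler}.

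\begin{theorem}\label{thm:info}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] For any initial laws and any $\eta>0$, there is an estimator such that for all $A_\star\in\scrA$
\begin{equation}\label{eq:info}
\E\|\widehat A-A_\star\|\le3\eta+CR^2\left(\sqrt{\frac{\log(2N(\eta))}{n}}+\frac{\calI_n}{n}\right).
\end{equation}
\item[(b)] For each $v\in[1/n,1]$ there is a $1$-dimensional class with $R=1$, stationary initial laws and $\calI_n\le7vn$, such that every estimator has $\|\widehat A-A_\star\|\ge v/4$ with probability at least $1/4$ for some $A_\star$ in the class.
\end{enumerate}
\end{theorem}

For a system at rest, $d_{\mathrm{KL}}(\sfP_A\parallel\sfP_B)\le dn^2R^{2n}\|A-B\|^2$. Taking $\sfQ$ to be the uniform mixture over a net gives $\calI_n\le Cp(\log(nd)+n\log R)$ for a $p$-dimensional class. Explosiveness thus costs $p\log R$ in \eqref{eq:info}, where plain discretization costs $\sqrt{p\log R}$, and it does not affect the parametric rate until $\log R$ exceeds $(pn)^{-1/2}$. Part (b) with $v=1$ shows that \Cref{thm:main} is false for arbitrary initial states. Its proof must therefore use more than the size of the mutual information.

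\paragraph{Earlier work.}
Least squares has been analyzed without mixing for non-explosive systems \citep{simchowitz}, and for explosive systems under a regularity condition on the eigenspaces \citep{ftm,sr}; see \citet{zt} for recent refinements of least squares bounds. These results depend on $d$ and on the growth of the powers of $A_\star$. \citet{zc} treat linearly restricted classes that are at most slightly explosive, and \citet{shekhtman} develop the Hellinger approach for many independent trajectories. \citet{ci26} study finite classes that only approximate the true system, as a net does, and ask whether the dependence of their guarantee on stability can be avoided. We know of no earlier guarantee for general parametric classes that is free of both stability and the state dimension. The exponential lower bounds of \citet{tp} come from poor excitation, whereas in \eqref{eq:model} every direction is excited.

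We borrow several ideas. The estimator is a tournament in the style of \citet{birge}, applied to the two-sided residuals that underlie pseudo-likelihood and score matching \citep{besag,hyvarinen}. \Cref{lem:white}(a) uses the argument of \citet{beurling}, and the selection of time scales is an energy increment argument of the kind behind the regularity lemma \citep{tao}. \Cref{thm:info}(a) combines the chain rule, as used by \citet{yb}, with the second-order bias of residual-based estimators \citep{robinson}. The lower bounds use the $\chi^2$ method for mixtures \citep{itv}, and the confounding in \Cref{thm:info}(b) is adapted from high-dimensional regression \citep{cg,bradic}.

\section{Preliminaries on Gaussian Channels}

A \emph{filter} is a sequence $h=(h_j)_{j\ge0}$ of scalars or of vectors in $\mathbb R^d$, with $h_j=0$ for $j<0$. A \emph{signal} is a sequence indexed by $t\ge1$ and equal to zero for $t\le0$. We write $*$ for convolution, so that a vector filter produces the scalar signal $(h*W)_t=\sum_{j=0}^{t-1}h_j^\T W_{t-j}$. On filters, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $\ell^2$, and $\hat h(\omega)=\sum_jh_je^{-\im j\omega}$. For scalar signals we put
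\[
\ip{y}{w}_m=\frac1m\sum_{t=1}^my_tw_t,\qquad|y|_m^2=\ip{y}{y}_m.
\]
Convolution with a finitely supported filter $h$, restricted to times $1,\dots,m$, has operator norm at most $\sup_\omega\|\hat h(\omega)\|$. The next lemma is Gaussian concentration for Lipschitz functions, combined with the Poincar\'e inequality.

\begin{lemma}\label{lem:conc}
Let $G$ be a standard Gaussian vector, $F$ a linear map into a real or complex Euclidean space, and $x\ge1$. With probability at least $1-2e^{-x}$,
\[
\big|\|FG\|-(\E\|FG\|^2)^{1/2}\big|\le3\|F\|\sqrt x.
\]
\end{lemma}

Our filters may grow exponentially, so we attach bounded objects to them. For a vector filter $h$ and $k\ge0$, define $\sigma_k=\sigma_k(h)\ge1$ by
\begin{equation}\label{eq:sigma}
\sigma_k^2=\min\Big\{\sum_{j=0}^k\big(b_j^2+\|(b*h)_j\|^2\big):\ b\text{ a scalar filter},\ b_0=1\Big\}.
\end{equation}
Take the minimizing pair $(b,b*h)$, set its entries beyond lag $k$ to zero, and divide by $\sigma_k$. We call the resulting unit vector $\phi_k=\phi_k(h)$ the \emph{whitening pair of order $k$}. It depends only on the prefix $h_{0:k}$.

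\begin{lemma}\label{lem:white}
For every vector filter $h$:
\begin{enumerate}
\item[(a)] If $\phi_k=(b,g)$, then $|\hat b(\omega)|^2+\|\hat g(\omega)\|^2=1$ for all $\omega$.
\item[(b)] If $k\le m$, then $\sigma_k\le\sigma_m$ and $\|\phi_m-\phi_k\|^2\le2\log(\sigma_m/\sigma_k)$.
\item[(c)] $\E\exp\big(-\tfrac m2|h*W|_m^2\big)=\prod_{k=0}^{m-1}\sigma_k^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\scrM_k$ be the space of square-summable pairs of filters $(b,g)$ with $g_j=(b*h)_j$ for $j\le k$. These spaces decrease in $k$ and are invariant under delays. The element of $\scrM_k$ of least norm with $b_0=1$ is $\sigma_k\phi_k$. Hence $\phi_k$ is orthogonal to all elements with $b_0=0$, and so
\begin{equation}\label{eq:reproduce}
\ip{\phi_k}{(b,g)}=\sigma_kb_0\qquad\text{for all }(b,g)\in\scrM_k.
\end{equation}
In particular $\phi_k$ is orthogonal to its own delays, which is (a). Applying \eqref{eq:reproduce} to $\phi_m$ gives $\ip{\phi_k}{\phi_m}=\sigma_k/\sigma_m$. This ratio is thus at most one, and $\|\phi_m-\phi_k\|^2=2(1-\sigma_k/\sigma_m)$, which gives (b).

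For (c), let $Y=h*W+\zeta$, with $\zeta$ an independent standard Gaussian white noise. The sum in \eqref{eq:sigma} is the variance of $(b*Y)_{k+1}$, so $\sigma_k^2=\Var(Y_{k+1}\mid Y_{1:k})$. If $\Sigma$ is the covariance of $(h*W)_{1:m}$, then both sides of (c) equal $\det(I+\Sigma)^{-1/2}$.
\end{proof}

Thus $\log\sigma_k$ is the information about $W$ that the channel $W\mapsto Y$ delivers at time $k+1$. Part (b) says that the whitening pair can move only when this information rate increases. The last lemma serves the lower bounds.

\begin{lemma}\label{lem:chi}
For $\nu$ in a finite set, let $\sfP_\nu$ be a law under which finitely many pairs $(X_t,Y_t)$ are independent, centered, nondegenerate Gaussian vectors. Suppose that the marginals of $X_t$ and of $Y_t$ do not depend on $\nu$, and let $\sfQ$ be the product of all these marginals. Put $G_{\nu,t}=\Cov(Y_t)^{-1/2}\Cov_\nu(Y_t,X_t)\Cov(X_t)^{-1/2}$. For independent uniform $\nu,\nu'$,
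\[
1+4d_{\mathrm{TV}}^2(\E_\nu\sfP_\nu\parallel\sfQ)\le\E_{\nu,\nu'}\prod_t\det\big(I-G_{\nu,t}G_{\nu',t}^\T\big)^{-1}.
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the left side is at most $\E_{\nu,\nu'}\int \mathrm d\sfP_\nu\,\mathrm d\sfP_{\nu'}/\mathrm d\sfQ$, and the integral factors over $t$. After normalizing the marginal covariances, each factor is $\iint p_\nu(y\mid x)\,p_{\nu'}(x\mid y)\,\mathrm dx\,\mathrm dy$. The integral in $x$ is a fixed centered Gaussian density evaluated at $(I-G_{\nu,t}G_{\nu',t}^\T)y$. Since $\|G_{\nu,t}G_{\nu',t}^\T\|<1$, integrating in $y$ gives the inverse determinant.
\end{proof}

\section{Learning Correlations Across Time Scales}\label{sec:scales}

We need to control an empirical correlation over $m$ samples, uniformly over $e^{\kappa m}$ filters. At a single horizon $m$ there are too many filters for this. The next theorem shows that it can be done on average over geometrically spaced horizons.

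\begin{theorem}\label{thm:scales}
Fix $\kappa\ge1$, $L\ge3$, and integers $J,m_0\ge1$ and $K\ge\kappa L$. Put $m_i=K^im_0$. Let $\scrH$ be a set of vector filters whose prefixes $h_{0:m_i}$ take at most $e^{\kappa m_i}$ values, for each $0\le i\le J+1$. Fix a vector filter $f$ supported on $\{0,1,2\}$ with $\sum_l\|f_l\|\le1/2$, and put $\gamma_j(h)=\sum_{l=0}^2h_{j+l}^\T f_l$. With probability at least $1-Ce^{-\kappa m_0}$, every $h\in\scrH$ with
\begin{equation}\label{eq:conditions}
\sum_{j=-2}^{m_J}|\gamma_j(h)|\le\frac14\qquad\text{and}\qquad|h*W|_{m_{J+1}}\le1
\end{equation}
satisfies
\begin{equation}\label{eq:scales}
\frac1J\sum_{i=1}^J\Big(2\ip{h*W}{f*W}_{m_i}-|h*W|_{m_i}^2\Big)\le2\gamma_0(h)+C\sqrt{\kappa\Big(\frac\kappa J+\frac1L\Big)\log L}.
\end{equation}
\end{theorem}

Here $\gamma_0(h)=\E[(h*W)_t(f*W)_t]$ for $t\ge3$. The second condition in \eqref{eq:conditions} concerns only the realized signal, whose variance may be exponentially large. We show that this condition bounds the information rate. The whitening pair then barely moves between most consecutive scales, so it may be replaced by its predecessor, for which a union bound is affordable.

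\begin{proof}
\emph{Step 1: the whitening pairs move little.} Let $m=m_{J+1}$. By \Cref{lem:white}(c), Markov's inequality and a union bound over prefixes, with probability at least $1-e^{-\kappa m}$,
\[
\sum_{k=0}^{m-1}\log\sigma_k(h)\le\frac m2|h*W|_m^2+2\kappa m\qquad\text{for all }h\in\scrH.
\]
The summands are nonnegative and nondecreasing, and $m\ge2m_J$. So $\log\sigma_{m_J}\le5\kappa$ under \eqref{eq:conditions}. Writing $\delta_i=\|\phi_{m_i}-\phi_{m_{i-1}}\|$, \Cref{lem:white}(b) gives
\begin{equation}\label{eq:increments}
\sum_{i=1}^J\delta_i^2\le10\kappa.
\end{equation}

\emph{Step 2: passing to the previous scale.} Fix $1\le i\le J$. From now on $k=m_{i-1}$, $m=m_i$ and $\delta=\delta_i$, so that $\kappa k\le m/L$. Write $y=h*W$, $w=f*W$, $\phi_m=(b,g)$ and $\phi_k=(b^\circ,g^\circ)$. Define
\[
q=g-b*f,\qquad q^\circ=g^\circ-b^\circ*f,\qquad\chi=q-q^\circ,\qquad a=q^\circ*W.
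\]
By \Cref{lem:white}(a), $\|\hat q^\circ(\omega)\|\le2$ and $\|\hat\chi(\omega)\|\le4$ for all $\omega$. Also $\|\chi\|\le2\delta$. As $h$ ranges over $\scrH$, the filter $q^\circ$ takes at most $e^{\kappa k}$ values and $\chi$ takes at most $e^{\kappa m}$.

Signals vanish before time $1$, and $g$ agrees with $b*h$ up to lag $m$. Therefore $b*(y-w)=q*W$ at times $1,\dots,m$. Since $|\hat b|\le1$,
\begin{equation}\label{eq:split}
|y-w|_m^2\ge|q*W|_m^2\ge|a|_m^2+2\ip{\chi*W}{a}_m.
\end{equation}

\emph{Step 3: the main term.} The filter $q^\circ$ is supported on $[0,k+2]$, so $\E|a|_m^2\ge(1-3/L)\|q^\circ\|^2$. Apply \Cref{lem:conc} with $x=2\kappa k$ and a union bound over $q^\circ$. With probability at least $1-4e^{-\kappa k}$, for all $h$,
\begin{equation}\label{eq:mainterm}
|a|_m^2\ge\|q^\circ\|^2-CL^{-1/2},\qquad|w|_m^2\le\|f\|^2+CL^{-1/2}.
\end{equation}
Let $\gamma$ be the sequence equal to $\gamma_j(h)$ for $-2\le j\le m_J$ and to zero elsewhere. Since $k+2\le m$,
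\[
\ip{g}{b^\circ*f}=\sum_{j=0}^kb_j^\circ\sum_{l=0}^2(b*h)_{j+l}^\T f_l=\sum_{j=0}^kb^\circ_j\sum_{s\ge0}b_s\gamma_{j-s}=\ip{b^\circ}{b*\gamma}.
\]
Replacing $g$ by $g^\circ$ on the left and $b$ by $b^\circ$ on the right costs at most $\delta/2+\delta/4$. Hence $\ip{g^\circ}{b^\circ*f}\le\ip{b^\circ}{b^\circ*\gamma}+\delta$. Put $\Phi=\|\hat f\|^2-2\operatorname{Re}\hat\gamma$, and note that $\Phi\le1$ by \eqref{eq:conditions}. Expanding $\|q^\circ\|^2$, and using Parseval's identity and \Cref{lem:white}(a), we get
\begin{equation}\label{eq:population}
\|q^\circ\|^2+2\delta\ge\int_0^{2\pi}\Big(1-|\hat b^\circ|^2+|\hat b^\circ|^2\Phi\Big)\frac{\mathrm d\omega}{2\pi}\ge\int_0^{2\pi}\Phi\,\frac{\mathrm d\omega}{2\pi}=\|f\|^2-2\gamma_0(h).
\end{equation}

\emph{Step 4: the cross term.} Let $\omega$ range over the $3m$ multiples of $2\pi/(3m)$ in $[0,2\pi)$. Put $\tilde a(\omega)=(3m)^{-1/2}\sum_{t=1}^ma_te^{-\im t\omega}$, and define $\widetilde W(\omega)$ in the same way. Write $\hat\chi(\omega)=\|\hat\chi(\omega)\|\,e_\omega$ with a unit vector $e_\omega\in\mathbb C^d$ determined by $\chi$. The convolution of $\chi$ with $W_{1:m}$ is supported on $[1,2m+2]\subset[1,3m]$. The discrete Parseval identity and Cauchy--Schwarz therefore give
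\begin{equation}\label{eq:cs}
m^2\ip{\chi*W}{a}_m^2\le\Big(\sum_\omega|e_\omega^\T\widetilde W(\omega)|^2\Big)\Big(\sum_\omega\|\hat\chi(\omega)\|^2|\tilde a(\omega)|^2\Big).
\end{equation}
The map $W_{1:m}\mapsto(e_\omega^\T\widetilde W(\omega))_\omega$ has norm at most one, and the first factor has mean $m$. By \Cref{lem:conc} with $x=2\kappa m$, that factor is at most $C\kappa m$ for all $\chi$, with probability at least $1-2e^{-\kappa m}$.

For the second factor let $r=\lceil3m/L\rceil$, so that $\kappa k\le r\le4m/L$. For a set $\Omega$ of $r$ frequencies, the map $W_{1:m}\mapsto(\tilde a(\omega))_{\omega\in\Omega}$ has norm at most $2$, and $\E\sum_{\omega\in\Omega}|\tilde a(\omega)|^2\le4r$. There are at most $e^{\kappa k}(eL)^r$ pairs $(q^\circ,\Omega)$. Apply \Cref{lem:conc} with $x=2\kappa k+r\log(eL)$. With probability at least $1-2e^{-\kappa k}$, all these pairs satisfy
\[
\sum_{\omega\in\Omega}|\tilde a(\omega)|^2\le Cr\log L.
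\]
Now let $\Omega$ consist of the $r$ frequencies at which $|\tilde a|$ is largest. Then $|\tilde a(\omega)|^2\le C\log L$ outside $\Omega$. We use $\|\hat\chi(\omega)\|\le4$ on $\Omega$, and $\sum_\omega\|\hat\chi(\omega)\|^2=3m\|\chi\|^2\le12m\delta^2$ for the remaining frequencies. The second factor in \eqref{eq:cs} is thus at most $C(r+m\delta^2)\log L$, and
\begin{equation}\label{eq:cross}
|\ip{\chi*W}{a}_m|\le C\sqrt{\kappa(\delta^2+1/L)\log L}.
\end{equation}

\emph{Step 5: averaging.} Inserting \eqref{eq:mainterm}, \eqref{eq:population} and \eqref{eq:cross} into \eqref{eq:split} gives
\[
2\ip{y}{w}_{m_i}-|y|_{m_i}^2=|w|_{m_i}^2-|y-w|_{m_i}^2\le2\gamma_0(h)+C\sqrt{\kappa(\delta_i^2+1/L)\log L}.
\]
Average over $i$, and apply Jensen's inequality and \eqref{eq:increments}. The total failure probability is at most $C\sum_{i\ge0}e^{-\kappa m_i}\le Ce^{-\kappa m_0}$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

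For a candidate $B$, define its \emph{score}
\[
S_t^B=(Z_t-BZ_{t-1})-B^\T(Z_{t+1}-BZ_t),\qquad t\le n-1.
\]
The computation \eqref{eq:gamma} below shows that $S_{t+1}^B(S_t^A)^\T$ has mean $-B$ if $A$ is the true matrix, and mean $-A$ if $B$ is. We estimate this mean with \Cref{thm:scales} and use it to decide between $A$ and $B$.

\paragraph{The estimator.}
Put $L=\log n$ and $\varepsilon=\kappa\log L/\sqrt L$. We may assume that $\varepsilon$ is below a small universal constant, since otherwise any $\widehat A\in\scrA$ satisfies \eqref{eq:main}. In particular $n$ is large and $\kappa\le\sqrt L$. Let
\[
m_0=\lceil\sqrt n\,\rceil,\qquad K=\lceil4\kappa L\rceil\le L^2,\qquad m_i=K^im_0,
\]
and let $J$ be the largest integer with $m_{J+1}\le n$. Then $J\ge L/(5\log L)$.

For $0\le i\le J+1$, let $\scrN_i\subset\scrA$ be a net at radius $\eta_i=R(2R)^{-m_i}$ with at most $e^{\kappa m_i}$ points. For each ordered pair $B,B'\in\scrN_0$ choose unit vectors $u,v$ with $u^\T(B-B')v=\|B-B'\|$. Let $\scrU$ be the set of these pairs $(u,v)$. Then $|\scrU|\le e^{2\kappa m_0}$, and
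\begin{equation}\label{eq:norming}
\|B-B'\|\le\max_{(u,v)\in\scrU}|u^\T(B-B')v|+4\eta_0\qquad\text{for all }B,B'\in\scrA.
\end{equation}
For $(u,v)\in\scrU$, which we suppress from the notation, define
\[
y_t^B=\frac{u^\T S_{t-1}^B}{4R},\qquad z_t^B=\frac{v^\T S_{t-2}^B}{4R},\qquad X(B,B')=\frac{16R^2}{J}\sum_{i=1}^J\ip{y^B}{z^{B'}}_{m_i}.
\]
Call $B\in\scrN_{J+1}$ \emph{admissible} if $|y^B|_{m_i}\le1$ and $|z^B|_{m_i}\le1$ for all $1\le i\le J+1$ and all $(u,v)\in\scrU$. For admissible $A$, put
\[
D(A)=\max_{B\text{ admissible}}\ \max_{(u,v)\in\scrU}\ \max\big\{|X(B,A)+u^\T Bv|,\ |X(A,B)+u^\T Bv|\big\}.
\]
The estimator $\widehat A$ is an admissible minimizer of $D$, or any point of $\scrA$ if nothing is admissible. For admissible $A$, the number $-X(\widehat A,A)$ is within $D(A)$ of $u^\T\widehat Av$ and within $D(\widehat A)$ of $u^\T Av$. By \eqref{eq:norming},
\begin{equation}\label{eq:tournament}
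\|\widehat A-A\|\le2D(A)+4\eta_0.
\end{equation}
Fix $A^\circ\in\scrN_{J+1}$ within $\eta_{J+1}$ of $A_\star$. Since $\eta_{J+1}\le\eta_0\le R/n$, it suffices to show that, with the stated probability, $A^\circ$ is admissible and $D(A^\circ)\le CR^2\sqrt\varepsilon$.

\paragraph{Scores as filters.}
Interpret negative powers of $A_\star$ as zero. The system starts at rest, so $Z_t=\sum_{j<t}A_\star^jW_{t-j}$. For a unit vector $u$ and $s\in\{1,2\}$, the signal $u^\T S_{t-s}^B/(4R)$ is therefore $h^{B,u,s}*W$, where
\begin{equation}\label{eq:filter}
4R\,(h_j^{B,u,s})^\T=u^\T\Big[(I+B^\T B)A_\star^{j-s}-BA_\star^{j-s-1}-B^\T A_\star^{j-s+1}\Big].
\end{equation}
The filter $f=h^{A_\star,v,s'}$ vanishes except for $f_{s'-1}=-A_\star v/(4R)$ and $f_{s'}=v/(4R)$. In particular $\sum_l\|f_l\|\le1/2$. With our convention, $A_\star^j-A_\star^{j-1}A_\star$ equals $I$ if $j=0$ and is zero otherwise. For this $f$ we obtain
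\begin{equation}\label{eq:gamma}
16R^2\gamma_j(h^{B,u,s})=u^\T\Big[(I+B^\T B)\mathbf 1_{j=s-s'}-B\,\mathbf 1_{j=s-s'+1}-B^\T\mathbf 1_{j=s-s'-1}\Big]v.
\end{equation}
All powers of $A_\star$ have cancelled. For each $(u,v)\in\scrU$ we use the two choices
\begin{equation}\label{eq:choices}
(h^B,f)=(h^{B,u,1},h^{A_\star,v,2})\qquad\text{and}\qquad(h^B,f)=(h^{B,v,2},h^{A_\star,u,1}).
\end{equation}
They generate the signals $(y^B,z^{A_\star})$ and $(z^B,y^{A_\star})$ respectively. In both cases
\begin{equation}\label{eq:gammabounds}
\gamma_0(h^B)=-\frac{u^\T Bv}{16R^2},\qquad\sum_j|\gamma_j(h^B)|\le\frac{(1+R)^2}{16R^2}\le\frac14.
\end{equation}

\paragraph{Rounding.}
By \eqref{eq:filter}, $\|h_j^B-h_j^{B'}\|\le R^{j-1}\|B-B'\|$ for $B,B'\in\scrA$. For $B\in\scrN_{J+1}$ let $B_i$ be a nearest point of $\scrN_i$. With $m_{-1}=-1$, define
\[
\bar h_j^B=h_j^{B_i}\qquad\text{for }m_{i-1}<j\le m_i,\quad0\le i\le J+1,
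\]
and let $\bar h^B_j=0$ for $j>m_{J+1}$. The prefixes $\bar h_{0:m_i}^B$ take at most $\prod_{l\le i}|\scrN_l|\le e^{2\kappa m_i}$ values. At lags $j\le m_{J+1}$, both $\|\bar h_j^B-h_j^B\|$ and $\|h_j^{A^\circ}-h_j^{A_\star}\|$ are at most $2^{-m_0}$. Since $n$ is large,
\begin{equation}\label{eq:gammaround}
\sum_{j=-2}^{m_J}|\gamma_j(\bar h^B)-\gamma_j(h^B)|\le1/n.
\end{equation}
For $t\le m_{J+1}$, the variables $((\bar h^B-h^B)*W)_t$ and $((h^{A^\circ}-h^{A_\star})*W)_t$ have variance at most $n4^{-m_0}$. There are at most $4ne^{3\kappa n}$ of them over all $t$, $B$, $(u,v)$ and both choices in \eqref{eq:choices}. By \Cref{lem:conc} with $x=5\kappa n$, all of them are at most $1/n$ in absolute value with probability at least $1-Ce^{-n}$. We work on this event.

\paragraph{Conclusion.}
Apply \Cref{lem:conc} with $x=4\kappa m_{i-1}\le m_i/L$ to each $f$ in \eqref{eq:choices}. With probability at least $1-Ce^{-2\kappa m_0}$, we get $|f*W|_{m_i}\le3/4$ for all these $f$ and all $1\le i\le J+1$. Hence $A^\circ$ is admissible.

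Let $\lambda=\sqrt\varepsilon\le1/2$. For each $(u,v)\in\scrU$, each choice in \eqref{eq:choices} and each sign, apply \Cref{thm:scales} to $\{\pm\lambda\bar h^B:B\in\scrN_{J+1}\}$, with $4\kappa$ in place of $\kappa$. All these applications succeed with probability at least $1-Ce^{-2\kappa m_0}$. The last term of \eqref{eq:scales} is at most $C\varepsilon$, because $J\ge L/(5\log L)$.

If $B$ is admissible, then $|\bar h^B*W|_{m_i}\le2$ for $1\le i\le J+1$. Together with \eqref{eq:gammabounds} and \eqref{eq:gammaround}, this shows that $\pm\lambda\bar h^B$ satisfies \eqref{eq:conditions}. Using both signs in \eqref{eq:scales} gives
\[
\Big|\frac1J\sum_{i=1}^J\ip{\bar h^B*W}{f*W}_{m_i}-\gamma_0(\bar h^B)\Big|\le2\lambda+\frac{C\varepsilon}{\lambda}\le C\sqrt\varepsilon.
\]
Now replace $\bar h^B$ by $h^B$, and replace $f*W$ by the corresponding signal $z^{A^\circ}$ or $y^{A^\circ}$. This changes the left side by at most $C/n$. By \eqref{eq:gammabounds} we conclude that $D(A^\circ)\le CR^2\sqrt\varepsilon$, and \eqref{eq:tournament} proves \Cref{thm:main}. \hfill$\blacksquare$

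\paragraph{Non-Gaussian noise.}
Gaussianity entered only through \Cref{lem:conc} and the upper bound in \Cref{lem:white}(c). Suppose instead that the noise coordinates are independent, centered and of unit variance, with uniformly bounded sub-Gaussian norms and densities. Then \Cref{lem:conc} holds with a different constant \citep[Theorem 2.1]{rv13}. Moreover, the projection of $W_{1:m}$ onto any $r$-dimensional subspace has density at most $C^r$ \citep[Theorem 1.1]{rv15}. Project onto the right singular vectors of $W_{1:m}\mapsto(h*W)_{1:m}$ with singular value at least one. This bounds the left side of \Cref{lem:white}(c) by $C^m\det(I+\Sigma)^{-1/2}$, which changes only the constant in \eqref{eq:increments}. So \Cref{thm:main} holds with constants depending on the two bounds.

\section{Proofs of the Remaining Results}

A \emph{delay line} is a chain of state coordinates, called cells. The first cell is pure noise. Each later cell equals a gain times the previous cell at the previous time, plus its own noise. The values of a given cell at different times involve disjoint sets of noise variables, so they are independent.

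Both lower bounds use a class $\{A_{\pm,\nu}\}$ in which one fixed entry equals $\pm\theta$. We show that the uniform mixtures over $\nu$, for the two signs, are each within total variation $1/4$ of a common law. The two error probabilities of any test for the sign then sum to at least $1/2$. So every estimator errs by at least $\theta$ with probability at least $1/4$ for some member of the class.

\begin{proof}[Proof of \Cref{thm:lower}]
Constants in this proof depend only on $R$. The state consists of two coordinates $x,y$ and, for each $1\le\ell\le n$, of $M_\ell$ delay lines with $\ell$ cells and gain $R$. Let $\xi_t^{\ell,j}$ be the last cell of the $j$th line of length $\ell$. The coordinate $x$ is pure noise. For $\nu=(j_1,\dots,j_n)$ with $1\le j_\ell\le M_\ell$, define $A_{\pm,\nu}$ by
\[
y_{t+1}=\pm\theta x_t+\sum_{\ell=1}^na_\ell\,\xi_t^{\ell,j_\ell}+\text{noise},\qquad a_\ell^2=c\,\ell R^{-2\ell}.
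\]
Here $\theta\le1/2$, and $c$ is chosen so that $\sum_{\ell\ge1}a_\ell^2\le1/2$. The rows of $A_{\pm,\nu}$ have disjoint supports and norms at most $R$, so $\|A_{\pm,\nu}\|\le R$.

For $1\le t<n$, the $\ell$th summand and $y_{t+1}$ have variances
\[
v_\ell(t)=a_\ell^2\sum_{i=0}^{\min\{\ell,t\}-1}R^{2i}\asymp\ell R^{-2(\ell-t)_+},\qquad V_t=1+\theta^2+\sum_{\ell=1}^nv_\ell(t)\asymp t^2.
\]
Apply \Cref{lem:chi} to $X_t=(x_t,(\xi_t^{\ell,j})_{\ell,j})$ and $Y_t=y_{t+1}$, for $1\le t<n$. Given these variables, the rest of the trajectory has a law that does not depend on $(\pm,\nu)$. The law $\sfQ$ is the same for both signs. For a fixed sign, with $\mathcal S=\{\ell:j_\ell=j'_\ell\}$,
\[
r_t:=G_{\nu,t}G_{\nu',t}^\T=\frac{\theta^2+\sum_{\ell\in\mathcal S}v_\ell(t)}{V_t}\in\Big[0,1-\frac1{V_t}\Big].
\]
On this interval, convexity gives $-\log(1-r_t)\le r_t(1+\log V_t)$. Splitting the following sum at $t=\ell$, and using $\ell/t\le1+\ell-t$ for $t<\ell$, we find
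\[
\sum_t\frac{v_\ell(t)(1+\log V_t)}{V_t}\le C\ell\sum_{t\ge\ell}\frac{\log(t+1)}{t^2}+C\sum_{t<\ell}(1+\ell-t)R^{-2(\ell-t)}\le C_1\log(\ell+1).
\]
Take $C_1\ge1$ so large that also $\sum_t(1+\log V_t)/V_t\le C_1$. This constant does not depend on $n$, $\theta$ or the $M_\ell$. Each $\ell$ belongs to $\mathcal S$ independently with probability $1/M_\ell$, so
\[
\E_{\nu,\nu'}\prod_t(1-r_t)^{-1}\le e^{C_1\theta^2}\prod_{\ell=1}^n\Big(1+\frac{(\ell+1)^{C_1}}{M_\ell}\Big).
\]
Choose $\theta^2=1/(10C_1)$ and $M_\ell=\lceil10(\ell+1)^{C_1+2}\rceil$. The right side is then at most $e^{1/5}<5/4$, so both mixtures are within $1/4$ of $\sfQ$. The state dimension is $2+\sum_\ell\ell M_\ell\le n^C$.

Finally, two matrices that share the sign and $j_1,\dots,j_k$ are at distance at most $(2\sum_{\ell>k}a_\ell^2)^{1/2}\le CR^{-k/2}$, and they coincide if $k=n$. Taking $k=\min\{n,\lceil C\Lambda\rceil\}$ gives
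\[
\log N(\eta)\le\log2+\sum_{\ell\le k}\log M_\ell\le Ck\log(k+1),
\]
which implies \eqref{eq:lowerentropy}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:info}(a)]
Choose $\sfQ$ with $\sup_Ad_{\mathrm{KL}}(\sfP_A\parallel\sfQ)\le\calI_n+1$. Take a smallest $\eta$-net $\scrN$ and build $\scrU$ from it as in \Cref{sec:main}. For $(u,v)\in\scrU$, a sign, and $1\le k\le n'=\lfloor(n-1)/2\rfloor$, put
\[
\zeta_k=\frac{u^\T Z_{2k+1}\pm v^\T Z_{2k}}{3R}.
\]
Given $Z_{1:2k-1}$, this is Gaussian with variance $s_\pm^2=(1+\|A_\star^\T u\pm v\|^2)/(9R^2)\le1$. Note that $u^\T A_\star v=\frac94R^2(s_+^2-s_-^2)$.

Let $\psi_k$ and $\psi_k'$ be the conditional means of $e^{\im\zeta_k}$ given $Z_{1:2k-1}$, under $\sfP_{A_\star}$ and under $\sfQ$. Then $|\psi_k|=e^{-s_\pm^2/2}$. Put $\omega_k=\psi'_k/|\psi'_k|$, or $\omega_k=1$ if $\psi'_k=0$. Let $D_k$ be the KL divergence between the two conditional laws of $(Z_{2k},Z_{2k+1})$. Pinsker's inequality gives $|\psi_k-\psi'_k|^2\le2D_k$, so
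\[
0\le|\psi_k|-\operatorname{Re}(\psi_k\overline{\omega_k})=\frac{|\psi_k|}{2}\Big|\frac{\psi_k}{|\psi_k|}-\omega_k\Big|^2\le\frac{2|\psi_k-\psi'_k|^2}{|\psi_k|}\le7D_k.
\]
By the chain rule, $\sum_k\E D_k\le\calI_n+1$. Consider the statistic $T_\pm=\frac1{n'}\sum_k\operatorname{Re}(e^{\im\zeta_k}\overline{\omega_k})$, whose summands are bounded by one. The Azuma--Hoeffding inequality and a union bound give
\[
\E\max_{(u,v),\pm}\big|T_\pm-e^{-s_\pm^2/2}\big|\le C\Delta,\qquad\Delta=\sqrt{\frac{\log(2N(\eta))}{n}}+\frac{\calI_n}{n}.
\]
Clip $T_\pm$ to $[e^{-1/2},1]$ and set $\hat\theta_{uv}=\frac92R^2\log(T_-/T_+)$. The error $\mathcal E=\max_{\scrU}|\hat\theta_{uv}-u^\T A_\star v|$ then has mean at most $CR^2\Delta$. Let $\widehat A$ minimize $\max_\scrU|\hat\theta_{uv}-u^\T Bv|$ over $B\in\scrN$. Its distance to a net point nearest to $A_\star$ is at most $2(\mathcal E+\eta)$. Hence $\|\widehat A-A_\star\|\le3\eta+2\mathcal E$.
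\end{proof}

\begin{proof}[Proof of \Cref{thm:info}(b)]
Let $M=\lceil4e^{2v(n+1)}\rceil$ and $\theta=v/(2+2v)\ge v/4$. Choose an integer $\ell\ge2$ so large that $a=\sqrt{v/\ell}\le1/(2M)$. Take $M$ delay lines with $\ell+1$ cells, with all gains equal to $1$ except the last, which is $1/2$. Let $\alpha_t,\beta_t\in\mathbb R^M$ collect cells $\ell$ and $\ell+1$ of these lines. Add two coordinates $x,y$, and for $1\le j\le M$ define $A_{\pm,j}$ by
\[
x_{t+1}=a\alpha_{t,j}+\text{noise},\qquad y_{t+1}=\pm(\theta x_t-a\beta_{t,j})+\text{noise}.
\]
Arrange the coordinates in layers by cell number, with $x$ in layer $\ell+1$ and $y$ in layer $\ell+2$. Each matrix maps every layer into the next, with norm $1$, $(1/4+a^2)^{1/2}$ or $(\theta^2+a^2)^{1/2}$, and maps the last layer to zero. It is thus a nilpotent contraction, and we start it from its stationary law. Matrices with the same sign are within $2a\le1/M$ of each other, so the class is $1$-dimensional. Also $\calI_n\le\log(2M)\le7vn$.

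Reveal the $n+1$ independent pairs $X_t=(\alpha_t,\beta_{t+1})$, $Y_t=(x_{t+1},y_{t+2})$ of the stationary process, for $-1\le t\le n-1$. Given these, the rest of $Z_{1:n}$ has a law that does not depend on $(\pm,j)$. We have $\Var(x_{t+1})=1+v$ and $\Cov(x_{t+1},a\beta_{t+1,j})=v/2$, so $\theta$ is the regression coefficient of $a\beta_{t+1,j}$ on $x_{t+1}$. Hence the two coordinates of $Y_t$ are independent. Their variances are at most $1+v$ and do not depend on $(\pm,j)$.

Fix a sign and apply \Cref{lem:chi}. Different lines are independent, so $G_{j,t}G_{j',t}^\T=0$ for $j\ne j'$. For $j=j'$, since $\det\Cov(Y_t\mid X_t)=1$,
\[
\det\big(I-G_{j,t}G_{j,t}^\T\big)^{-1}=\frac{\det\Cov(Y_t)}{\det\Cov(Y_t\mid X_t)}\le(1+v)^2.
\]
Each mixture therefore satisfies $4d_{\mathrm{TV}}^2\le(1+v)^{2(n+1)}/M\le1/4$ with respect to the common law $\sfQ$, as required.
\end{proof}

\begin{thebibliography}{99}
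\small

\bibitem[Besag(1975)]{besag}
J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24:179--195, 1975.

\bibitem[Beurling(1949)]{beurling}
A.~Beurling. On two problems concerning linear transformations in Hilbert space. \emph{Acta Math.}, 81:239--255, 1949.

\bibitem[Birg\'e(2006)]{birge}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.

\bibitem[Bradic et~al.(2019)]{bradic}
J.~Bradic, V.~Chernozhukov, W.~Newey, and Y.~Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213, 2019.

\bibitem[Cai and Guo(2017)]{cg}
T.~T. Cai and Z.~Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45:615--646, 2017.

\bibitem[Chatzikiriakos and Iannelli(2024)]{ci24}
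N.~Chatzikiriakos and A.~Iannelli. Sample complexity bounds for linear system identification from a finite set. \emph{IEEE Control Systems Letters}, 8, 2024.

\bibitem[Chatzikiriakos and Iannelli(2026)]{ci26}
N.~Chatzikiriakos and A.~Iannelli. Finite-sample LTI system identification from a misspecified finite model set. arXiv:2610.40387, 2026.

\bibitem[Faradonbeh et~al.(2018)]{ftm}
M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis. Finite time identification in unstable linear systems. \emph{Automatica}, 96:342--353, 2018.

\bibitem[Haussler(1997)]{haussler}
D.~Haussler. A general minimax result for relative entropy. \emph{IEEE Trans. Inform. Theory}, 43:1276--1280, 1997.

\bibitem[Hyv\"arinen(2005)]{hyvarinen}
A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6:695--709, 2005.

\bibitem[Ingster et~al.(2010)]{itv}
Y.~Ingster, A.~Tsybakov, and N.~Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4:1476--1526, 2010.

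\bibitem[Jeon et~al.(2024)]{jeon}
H.~J. Jeon, J.~D. Lee, Q.~Lei, and B.~Van Roy. An information-theoretic analysis of in-context learning. In \emph{ICML}, 2024.

\bibitem[Phillips and Magdalinos(2013)]{pm}
P.~C.~B. Phillips and T.~Magdalinos. Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory}, 29:808--837, 2013.

\bibitem[Robinson(1988)]{robinson}
P.~M. Robinson. Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56:931--954, 1988.

\bibitem[Rudelson and Vershynin(2013)]{rv13}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem[Rudelson and Vershynin(2015)]{rv15}
M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.

\bibitem[Sarkar and Rakhlin(2019)]{sr}
T.~Sarkar and A.~Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. In \emph{ICML}, 2019.

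\bibitem[Shekhtman et~al.(2025)]{shekhtman}
E.~Shekhtman, Y.~Zhou, I.~Ziemann, N.~Matni, and S.~Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv preprint, 2025.

\bibitem[Simchowitz et~al.(2018)]{simchowitz}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. In \emph{COLT}, 2018.

\bibitem[Tao(2006)]{tao}
T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 1:8--28, 2006.

\bibitem[Tsiamis and Pappas(2021)]{tp}
A.~Tsiamis and G.~J. Pappas. Linear systems can be hard to learn. In \emph{IEEE CDC}, 2021.

\bibitem[Yang and Barron(1999)]{yb}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

\bibitem[Zheng and Cheng(2021)]{zc}
Y.~Zheng and G.~Cheng. Finite-time analysis of vector autoregressive models under linear restrictions. \emph{Biometrika}, 108:469--489, 2021.

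\bibitem[Zhou and Tu(2026)]{zt}
Y.~Zhou and S.~Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

\bibitem[Ziemann(2024)]{ziemann}
I.~Ziemann. A short information-theoretic analysis of linear auto-regressive learning. arXiv:2409.06437, 2024.

\end{thebibliography}

\end{document}
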